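# Exponentially Fast Data Orderings for SGD in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast can stochastic gradient descent (SGD) converge if it must use each of its $n$ examples once per epoch, but in the best possible order? In one dimension, some orderings are known to converge exponentially in the number of epochs $K$. In higher dimensions, the best known squared error is $\tilde O((nK)^{-2})$, which matches a worst-case lower bound. We prove that exponential convergence is possible in every dimension, provided the component gradients at the minimizer span the space and $n$ exceeds an explicit threshold. The error is $e^{-\Omega(nK)}$, with a step size independent of $n$. For noisy Gaussian least squares in dimension $d$, $\tilde O(d)$ examples suffice, and the best error is $\exp(-\tilde\Theta(nK/d))$. Neither hypothesis can be dropped, already for quadratics in the plane. One of our examples gives an $\Omega((nK)^{-2})$ lower bound for every ordering and every schedule of step sizes below an absolute constant.

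## 1 Introduction

In practice, SGD passes through the training set in epochs and uses each example once per epoch. The order of the examples affects the rate of convergence. For smooth strongly convex problems, random permutations give squared error $\tilde\Theta(1/(nK^2))$ in the worst case [Nagaraj et al., 2019; Rajput et al., 2020]. Permutations that balance the gradients improve this to $\tilde O((nK)^{-2})$ [Lu et al., 2022].

Rajput, Lee and Papailiopoulos [2022] asked how fast the *best* permutations can be. In one dimension, for convex components with Lipschitz Hessians, they found permutations with error $e^{-\Omega(K)}$. In dimension $2n+1$, they constructed a problem on which all permutations converge only polynomially. Cha, Lee and Yun [2023] strengthened the lower bound to $\Omega((nK)^{-2})$, so gradient balancing is optimal in the worst case.

These results leave open which behavior is typical. Exponential convergence might be peculiar to the real line, where an epoch only has to push the iterate left or right. Alternatively, the hard instances might be the exceptions. To our knowledge, this was unresolved even for noisy least squares with two parameters. We show that the second alternative holds once there are enough examples.

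### 1.1 Overview of the Approach

We run SGD backward in time from the minimizer. The backward dynamics are unstable, and we use the order of the examples to keep them bounded. Read forward, the result is an SGD trajectory that ends exactly at the minimizer and attracts all other trajectories. We consider two settings:

- In the *rich* setting, the gradients at the minimizer span $\mathbb R^d$. With enough examples, we obtain error $e^{-\Omega(\eta\mu nK)}$ for step size $\eta$ and curvature $\mu$ (Theorem 1). Theorem 2 bounds the best possible exponent.
- In the *degenerate* setting, these gradients lie in or near a proper subspace. Exponential convergence can then fail in dimension two (Theorem 3).

Section 6 shows that independent samples with nonsingular gradient covariance fall in the first setting.

Our permutations are built with knowledge of the minimizer. Like the one-dimensional theorem, our result describes what ordering can achieve. It does not give a faster way to find an unknown minimizer.

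## 2 Problem Setup

Norms are Euclidean or operator norms. The letters $C,c$ denote positive absolute constants whose values may change.

### 2.1 SGD without Replacement

Let $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ be convex and twice continuously differentiable, with $n\ge2$. Let $x^*$ minimize $F=\frac1n\sum_i f_i$. Write $g_i=\nabla f_i(x^*)$, so that $\sum_i g_i=0$. SGD performs the updates
$$x_t=x_{t-1}-\eta\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,nK,$$
where the indices in each epoch form a permutation of $[n]$.

### 2.2 Curvature and Richness

**Curvature.** We assume that there are matrices $0\preceq A_i\preceq B_i\preceq LI$, numbers $\mu,\Lambda>0$ and a radius $R\in(0,\infty]$ such that
$$\tfrac1n\textstyle\sum_iA_i\succeq\mu I,\qquad \tfrac1n\sum_iB_i\preceq\Lambda I,$$
and
$$\nabla^2f_i(x)\preceq B_i\ \text{ for all }x,\qquad \nabla^2f_i(x)\succeq A_i-\tfrac{\mu}{16}I\ \text{ for }\|x-x^*\|\le R.\tag{1}$$

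This holds whenever the components are $L$-smooth and $F$ is $\mu$-strongly convex: take $A_i=\nabla^2f_i(x^*)$, $B_i=LI$ and $R$ small. With $L_H$-Lipschitz Hessians, $R=\mu/(16L_H)$ works. For quadratics, we may take $A_i=B_i=\nabla^2f_i$ and $R=\infty$.

**Richness.** We call the problem *$(G,\gamma)$-rich* if $\|g_i\|\le G$ for all $i$ and
$$\frac1n\sum_i|\langle u,g_i\rangle|\ge\gamma>0\qquad\text{for every unit vector }u.\tag{2}$$
Such $G,\gamma$ exist exactly when the $g_i$ span $\mathbb R^d$. We write
$$\kappa=L/\mu,\qquad \chi=\Lambda/\mu,\qquad \rho=G^2/\gamma^2,\qquad \ell=\min\{d,\log_2n\}.$$
Averaging (2) over the unit sphere shows that $\rho\ge d$.

### 2.3 Ordering Objective

Given $K$, we want permutations that make $\|x_{nK}-x^*\|$ small. They are allowed to depend on $K$, and in general they must. Indeed, suppose that $x_{nK}\to x^*$ along a single sequence of permutations with a fixed step size. Some permutation occurs infinitely often, and by continuity its epoch map must fix $x^*$ exactly.

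## 3 Rich Gradient Setting

In Sections 3 and 4 we assume (1) and (2). Fix a nominal block size $m=n/2^j$, where $j\ge0$ is an integer, and a step size $\eta>0$ such that
$$m\ge m_0:=C_0\big(\kappa\log(2d)+\chi^2\ell\rho\big),\qquad
\eta\le\min\Big\{\frac{c_0}{\chi^2\Lambda m\log_2(8m)},\ \frac{R}{6mG}\Big\}.\tag{3}$$
Here $C_0$ is a sufficiently large absolute constant and $c_0=5\cdot10^{-6}$. The number $m$ need not be an integer. Whenever $n\ge m_0$, we can choose $m\in[m_0,2m_0)$. Define
$$r=\frac{\eta m\gamma}{768\chi}.$$

### 3.1 Backward Dynamics

Condition (3) gives $L\le m\Lambda$ and hence $\eta L\le1/2$. By the contraction mapping theorem, each map $x\mapsto x-\eta\nabla f_i(x)$ is a bijection. A *backward step* with index $i$ applies its inverse. It sends $y$ to the solution of
$$y^+=y+\eta\nabla f_i(y^+).$$

A backward epoch can amplify errors by a factor exponential in $\eta n$, so we correct them many times per epoch. For this purpose, we divide the data into blocks that resemble the whole sample.

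**Lemma 1.** *There is a partition of $[n]$ into $N=n/m$ blocks $J_1,\dots,J_N$ such that each block $J$ satisfies*
$$|J|\le2m,\qquad \sum_{i\in J}A_i\succeq\frac{m\mu}2I,\qquad \sum_{i\in J}B_i\preceq2m\Lambda I,\qquad \min_{\|u\|=1}\sum_{i\in J}|\langle u,g_i\rangle|\ge\frac{m\gamma}2.$$
*Moreover, the sums $s_b=\sum_{i\in J_1\cup\dots\cup J_b}g_i$ satisfy $\eta\|s_b\|\le r$ for all $b$.*

Note that $s_0=s_N=0$.

### 3.2 Ordering Algorithm

Reordering a block does not change the sum of its vectors $g_i$, but it does change the path of their partial sums. Suppose that the backward iterate has accumulated an error $z$. We order the next block so that the path makes an excursion in direction $-z$ and returns. Backward steps repel from $x^*$, so during this excursion they push in direction $-z$ and reduce the error.

> **Algorithm 1: Backward ordering for a target $x^\dagger$**
>
> 1. Form the blocks of Lemma 1 and set $y\leftarrow x^\dagger$.
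> 2. In each pass $k=1,2,\dots$, do the following for $b=1,\dots,N$:
>    - Set $z=y-x^*-\eta s_{b-1}$.
>    - Order $J_b$ as in Lemma 2 below.
>    - Apply the backward steps to $y$ in that order.
> 3. Let $\pi_k$ be the reverse of the order used in pass $k$.

## 4 Rich Gradient Setting: Analysis

The lemmas are proved in Appendix A.

### 4.1 Boundedness of the Backward Orbit

The main step is to show that one block can always keep the error within radius $r$.

**Lemma 2.** *Let $y_0=x^*+\eta s_{b-1}+z$ with $\|z\|\le r$, and let $q=|J_b|$. There is an ordering of $J_b$ whose backward iterates $y_0,\dots,y_q$ satisfy*
$$\|y_q-x^*-\eta s_b\|\le r,\qquad \max_t\|y_t-x^*\|\le R/2.$$

### 4.2 Convergence to the Reference Orbit

A single component may have almost no curvature, but a whole block contracts distances in any order.

**Lemma 3.** *Apply the forward steps of one block, in the same order, to two points. Suppose that one of the two trajectories stays within $R/2$ of $x^*$. Then their initial distance $\delta$ and final distance $\delta'$ satisfy*
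$$\delta'e^{2\delta'/R}\le e^{-\eta\mu m/8}\,\delta e^{2\delta/R}.$$

### 4.3 Convergence to the Minimizer

Together, the lemmas give the main result.

**Theorem 1.** *Assume (1)–(3). Let $x^\dagger=x^*$, or more generally let $\|x^\dagger-x^*\|\le r$. There are permutations $\pi_1,\pi_2,\dots$ such that, for every $K$ and every $x_0$, SGD with epochs $\pi_K,\pi_{K-1},\dots,\pi_1$ satisfies*
$$\|x_{nK}-x^\dagger\|\le De^{2D/R}\exp\Big(-\frac{\eta\mu nK}{8}\Big),\qquad D=\|x_0-x^*\|+r.$$

*Proof.* Run Algorithm 1. By Lemma 2 and induction, $\|z\|\le r$ at every block boundary, and the orbit stays within $R/2$ of $x^*$. Since $s_N=0$, the point $y^{(K)}$ reached after $K$ passes is within $r$ of $x^*$.

Started from $y^{(K)}$, SGD with epochs $\pi_K,\dots,\pi_1$ retraces this orbit and ends at $x^\dagger$. Its initial distance from the trajectory started at $x_0$ is at most $D$. Apply Lemma 3 to each of the $nK/m$ blocks. ∎

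Because $\ell\le d$, both the threshold on $n$ and the step size can be chosen independently of $n$. For fixed problem parameters, the error is therefore $e^{-\Omega(nK)}$.

A volume argument limits any further improvement. It requires neither (2) nor (3).

**Theorem 2.** *Fix $\eta\le1/(2L)$, and suppose that each $B_i$ has rank at most $k$. For almost every $x_0$ and all sufficiently large $K$, every ordering satisfies*
$$\|x_{nK}-x^*\|\ge(2^{k+1}n)^{-nK/d}.$$

*Proof.* Put $T=nK$. Each step is a diffeomorphism with Jacobian determinant at least $2^{-k}$, and there are at most $n^T$ orderings. The set of initial points that some ordering maps within $\epsilon$ of $x^*$ thus has volume at most $(2^kn)^Tv_d\epsilon^d$, where $v_d$ is the volume of the unit ball. For $\epsilon=(2^{k+1}n)^{-T/d}$, this bound equals $v_d2^{-T}$. The Borel–Cantelli lemma completes the proof. ∎

## 5 Degenerate Gradient Setting

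The one-dimensional theorem of Rajput et al. [2022] needs neither richness nor a large sample. In dimension two, neither hypothesis can be removed. For $x=(p,q)$ and $s=\pm1$, define
$$f^s(p,q)=\tfrac12p^2+spq+\tfrac32q^2+sp.$$
Both Hessians have eigenvalues $2\pm\sqrt2$.

**Theorem 3.** *Let $n\ge4$ be even, and let $x_0=(0,-1)$. In each of the following cases, $x^*=0$ and, for all $K\ge1$,*
$$\|x_{nK}-x^*\|\ge\frac1{108\,nK}.$$

*(a) The components are $f_i=f^{(-1)^i}$. The indices are arbitrary, with or without replacement, and step $t$ uses an arbitrary step size $\eta_t\in[0,1/8]$.*

*(b) The components are those of (a), with $q/100$ added to $f_2$ and subtracted from $f_4$. The permutations are arbitrary, and the step size is any constant in $[0,1/8]$. This problem is rich, with $\kappa,\chi=O(1)$ and $\rho=O(n^2)$.*

The proof is in Appendix B. Part (b) shows that the threshold on $n$ in Theorem 1 must grow at least like $\sqrt\rho$.

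Part (a) extends to all $d\ge2$ by adding decoupled quadratic coordinates. One extra coordinate with curvature $16$, initialized at $1$, also rules out every constant step size above $1/8$.

## 6 Rates on Random Data

We now apply Theorem 1 to independent samples. The proofs are in Appendix C.

### 6.1 Fixed Dimension

**Corollary 1.** *Let the $f_i$ be i.i.d., convex and $L$-smooth, with $L_H$-Lipschitz Hessians. Suppose that at some point $x^\circ$ the gradient $\nabla f_1(x^\circ)$ is bounded, with mean zero and nonsingular covariance, and that $\mathbb E\nabla^2f_1(x^\circ)\succ0$.*

*There are constants $\eta_0,\mu_0>0$, depending only on the distribution, for which the following holds almost surely. For all large $n$, every $\eta\in(0,\eta_0]$ and every $K$, some ordering gives*
$$\|x_{nK}-x^*\|=O(e^{-\eta\mu_0nK}).$$
*The implied constant depends only on the distribution and on $x_0$.*

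This covers, for example, logistic regression with bounded features that have a nonsingular second moment matrix, provided the population minimizer exists.

### 6.2 High-Dimensional Least Squares

Let $f_i(x)=\frac12(\langle\phi_i,x\rangle-Y_i)^2$, where $Y_i=\langle\phi_i,x^\circ\rangle+\sigma\xi_i$ and $\sigma>0$. The features $\phi_i\sim N(0,I_d)$ and noises $\xi_i\sim N(0,1)$ are independent. Put $d'=d+\log n$ and $\eta_1=c/(d'\log^3n)$.

**Corollary 2.** *If $n\ge Cd'\log^2n$, the following holds with probability at least $1-C/n$. For every $\eta\in(0,\eta_1]$ and every $K$, some ordering gives*
$$\|x_{nK}-x^*\|\le(\|x_0-x^*\|+\sigma)\,e^{-\eta nK/16}\qquad\text{for all }x_0.$$
*For $\eta=\eta_1$, every target within $c\sigma/\log n$ of $x^*$ can be approached with the same error bound.*

Theorem 2 with $k=1$ gives the lower bound $\exp(-nK\log(4n)/d)$ for almost every initialization and all large $K$. The optimal exponent is therefore $nK/d$, up to powers of $\log n$. The sample size is also within logarithmic factors of the $d$ examples needed for a unique minimizer.

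## 7 Related Work

**Optimal permutations.** The closest result is the one-dimensional theorem of Rajput et al. [2022], which uses a step size of order $1/n$. Its proof uses two permutations that move the iterate in opposite directions. The lower bounds of that paper and of Cha et al. [2023] assume a constant step size, whereas Theorem 3(a) allows schedules. Lu et al. [2022] use vector balancing to keep partial sums of gradients small, and Kim et al. [2025] study well-chosen permutations when there are few epochs. We also balance gradients between blocks, but within a block we make the partial sums large on purpose.

**Iterative teaching and ordering attacks.** A teacher who selects examples freely from a rich enough pool can steer a gradient learner exponentially fast [Liu et al., 2017; Kamalaruban et al., 2019]. The last step of Lemma 2 uses the squared-distance expansion found in these analyses. In our setting, every example must be used in every epoch, and the gradients do not vanish at the target. Shumailov et al. [2021] showed experimentally that reordering can manipulate training. Theorem 1 gives an explicit ball of parameters that reordering alone can approach to any precision.

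**Iterated maps and discrepancy.** The relation between bounded backward orbits and attractors is classical [Hutchinson, 1981]. Camuto et al. [2021] study SGD as an iterated function system. Lemma 1 combines standard repeated halving with the theorem of Banaszczyk [1998], and it borrows the device of appending coordinate vectors from Harshaw et al. [2024]. Lemma 4 is the classical logarithmic bound on triangular truncation, which Oswald and Zhou [2015] applied to Kaczmarz methods.

## 8 Conclusions

With spanning gradients and enough examples, the order of the data can remove the noise floor of constant-step SGD in every dimension. Without either condition, the $(nK)^{-2}$ barrier persists for planar quadratics. We have not optimized the logarithms or the powers of $\chi$. For fixed dimension and conditioning, the exact sample threshold between $\sqrt\rho$ and $\rho$ remains to be determined.

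## References

- W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures & Algorithms*, 1998.
- A. Camuto, G. Deligiannidis, M. Erdogdu, M. Gürbüzbalaban, U. Şimşekli, L. Zhu. Fractal structure and generalization properties of stochastic optimization algorithms. *NeurIPS*, 2021.
- J. Cha, J. Lee, C. Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. *ICML*, 2023.
- V. Grinberg, S. Sevast'yanov. Value of the Steinitz constant. *Functional Analysis and Its Applications*, 1980.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- J. Hutchinson. Fractals and self similarity. *Indiana University Mathematics Journal*, 1981.
- P. Kamalaruban, R. Devidze, V. Cevher, A. Singla. Interactive teaching algorithms for inverse reinforcement learning. *IJCAI*, 2019.
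- Y. Kim, J. Cha, C. Yun. Incremental gradient descent with small epoch counts is surprisingly slow on ill-conditioned problems. arXiv:2506.04126, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- W. Liu et al. Iterative machine teaching. *ICML*, 2017.
- Y. Lu, W. Guo, C. De Sa. GraB: Finding provably better data permutations than random reshuffling. *NeurIPS*, 2022.
- D. Nagaraj, P. Jain, P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. *ICML*, 2019.
- P. Oswald, W. Zhou. Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. *Linear Algebra and its Applications*, 2015.
- S. Rajput, A. Gupta, D. Papailiopoulos. Closing the convergence gap of SGD without replacement. *ICML*, 2020.
- S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: Is random optimal? *ICLR*, 2022.
- I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.
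- J. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.

## Appendix A: Proofs of the Lemmas

Translate so that $x^*=0$. Set
$$\beta=2m\Lambda=2\chi m\mu,\qquad \varepsilon=\eta\beta\log_2(8m).$$
By (3), $\eta\beta\le\varepsilon\le10^{-5}\chi^{-2}$.

### A.1 Proof of Lemma 1

We use four known results. The $\xi_i$ below are independent standard Gaussians.

- **Vector balancing** [Banaszczyk, 1998]. If $\|v_i\|\le1$ and a convex body $\mathcal K$ has standard Gaussian measure at least $1/2$, then $\sum_i\omega_iv_i\in5\mathcal K$ for some signs $\omega_i$.
- **Matrix Gaussian series** [Tropp, 2015]. Symmetric $p\times p$ matrices satisfy $\mathbb E\|\sum_i\xi_iM_i\|\le(2\log(2p)\|\sum_iM_i^2\|)^{1/2}$.
- **Contraction** [Ledoux and Talagrand, 1991]. We have $\mathbb E\sup_{\|u\|\le1}\big|\sum_i\xi_i|\langle u,v_i\rangle|\big|\le2\mathbb E\|\sum_i\xi_iv_i\|$. The same holds with random signs in place of the $\xi_i$.
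- **Steinitz lemma** [Grinberg and Sevast'yanov, 1980]. Vectors in $\mathbb R^d$ with norm at most $1$ and sum zero can be ordered so that all partial sums have norm at most $d$.

Let $\bar A=\frac1n\sum_iA_i$ and define the block-diagonal matrices
$$M_i=\operatorname{diag}\big(\bar A^{-1/2}A_i\bar A^{-1/2},\ B_i/\Lambda,\ 1\big).$$
Then $0\preceq M_i\preceq\kappa I$, and their average satisfies $\bar M\preceq I$.

We split $[n]$ recursively to depth $j$. For a set $J$ at depth $k$, put $n_k=n/2^k$ and
$$E_1(J)=\Big\|\frac1{n_k}\sum_{i\in J}M_i-\bar M\Big\|,\qquad
E_2(J)=\sup_{\|u\|\le1}\Big|\frac1{n_k}\sum_{i\in J}|\langle u,g_i\rangle|-\frac1n\sum_{i=1}^n|\langle u,g_i\rangle|\Big|.$$
Both vanish at the root. We maintain $E_1\le1/2$ and $E_2\le\gamma/2$.

Suppose that these bounds hold for $J$. Then $|J|\le2n_k$ and $\|\sum_{i\in J}M_i^2\|\le2\kappa n_k$. Consider the following three seminorms of $(\xi,w)\in\mathbb R^J\times\mathbb R^d$:
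$$\Big\|\sum_{i\in J}\xi_iM_i\Big\|,\qquad \sup_{\|u\|\le1}\Big|\sum_{i\in J}\xi_i|\langle u,g_i\rangle|\Big|,\qquad \|w\|.$$
Their Gaussian means are at most $C\sqrt{\kappa n_k\log(2d)}$, $CG\sqrt{n_k}$ and $\sqrt d$, respectively. By Markov's inequality, the convex set on which each is at most eight times its bound has Gaussian measure at least $5/8$.

Intersect this set with a large ball and apply Banaszczyk's theorem to the vectors $(\mathbf e_i,g_i/G)/\sqrt2$, where $\mathbf e_i$ is a coordinate vector of $\mathbb R^J$. Split $J$ into $J^+$ and $J^-$ according to the resulting signs $\omega_i$. Since $\mathbf 1\{i\in J^\pm\}=(1\pm\omega_i)/2$, we obtain
$$E_1(J^\pm)\le E_1(J)+C\sqrt{\frac{\kappa\log(2d)}{n_k}},\qquad E_2(J^\pm)\le E_2(J)+\frac{CG}{\sqrt{n_k}},$$
$$\Big\|\sum_{i\in J^\pm}g_i\Big\|\le\frac12\Big\|\sum_{i\in J}g_i\Big\|+CG\sqrt d.$$

Because $\sum_{k<j}n_k^{-1/2}\le Cm^{-1/2}$, condition (3) keeps $E_1\le1/2$ and $E_2\le\gamma/2$ at every depth. At the leaves, these bounds give the four claims about individual blocks.

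The last recursion shows that the gradient sum of every node has norm at most $CG\sqrt d$. In the left-to-right order of the leaves, every proper prefix is a disjoint union of at most $\log_2n$ nodes. Alternatively, we can order the leaves by the Steinitz lemma. The better of the two orders gives
$$\|s_b\|\le C\ell G\sqrt d\le C\ell\rho\gamma\le r/\eta,$$
where we used $d\le\rho$ and (3). ∎

### A.2 An Inequality for Partial Sums

Let $H_1,\dots,H_q\succeq0$, with $q\le2m$ and $\sum_tH_t\preceq\beta I$. For a sequence $v=(v_t)$ of vectors, define the seminorm
$$\|v\|_H=\Big(\sum_tv_t^\top H_tv_t\Big)^{1/2}.$$

**Lemma 4.** *Let $w_t=\sum_{k\le t}H_kv_k$. Then $\|w_t\|\le\sqrt\beta\,\|v\|_H$ for every $t$, and $\eta\|w\|_H\le\varepsilon\|v\|_H$. The same holds with $k<t$ in place of $k\le t$.*

*Proof.* For a unit vector $u$, Cauchy–Schwarz gives $\sum_{k\le t}u^\top H_kv_k\le\sqrt\beta\,\|v\|_H$. This is the first claim.

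The block Gram matrix $\Gamma=(H_t^{1/2}H_k^{1/2})_{t,k}$ has norm $\|\sum_tH_t\|\le\beta$. Its lower triangular part maps $(H_k^{1/2}v_k)_k$ to $(H_t^{1/2}w_t)_t$.

Classify the pairs $k<t$ by the highest binary digit in which $k-1$ and $t-1$ differ. Each of the $\lceil\log_2q\rceil$ classes consists of submatrices of $\Gamma$ on disjoint rows and disjoint columns, so it has norm at most $\beta$. The block diagonal also has norm at most $\beta$. With or without the diagonal, the triangular part therefore has norm at most $\beta\log_2(8m)$. ∎

### A.3 Proof of Lemma 2

Write $J=J_b$, $s=s_{b-1}$ and $s'=s_b$. Choose a unit vector $u$ with $z=\|z\|u$. The length of the excursion will be
$$a=\eta m\gamma/4=192\chi r.$$

**Step 1: choosing the order.** The convex set $\{\sum_{i\in J}\lambda_ig_i:|\lambda_i|\le1/2\}$ has support function $v\mapsto\frac12\sum_{i\in J}|\langle v,g_i\rangle|$. By Lemma 1, it contains the ball of radius $m\gamma/4$. Hence there are coefficients $|\lambda_i|\le1/2$ with
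$$\eta\sum_{i\in J}\lambda_ig_i=-au.$$

Draw independent times $\tau_i$, with density $\frac12+\lambda_i$ on $[0,1]$ and $\frac12-\lambda_i$ on $(1,2]$. Order $J$ by increasing time. The distribution function of $\tau_i$ is
$$Q_i(\tau)=\tau/2+\lambda_i\psi(\tau),\qquad \psi(\tau)=\min\{\tau,2-\tau\}.$$

If all gradients were frozen at their values $g_k$, the position just after index $i$ would be
$$y_0+\eta\sum_{k\in J:\,\tau_k\le\tau_i}g_k=-a\psi(\tau_i)u+e_i,\tag{4}$$
where
$$e_i=z+\eta\Big(1-\frac{\tau_i}2\Big)s+\eta\frac{\tau_i}2s'+\eta W_i,\qquad
W_i=\sum_{k\in J}\big(\mathbf 1\{\tau_k\le\tau_i\}-Q_k(\tau_i)\big)g_k.$$

Given $\tau_i$, the terms of $W_i$ with $k\ne i$ are independent and centered, and the term with $k=i$ is fixed. All coefficients lie in $[-1,1]$. Therefore
$$\mathbb E\sum_{i\in J}W_i^\top B_iW_i\le\sum_{i,k\in J}g_k^\top B_ig_k\le q\beta G^2.$$
By Markov's inequality, $\sum_iW_i^\top B_iW_i\le4q\beta G^2$ with probability at least $3/4$.

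The variables $\psi(\tau_i)$ are independent and uniform on $[0,1]$. By symmetry, with probability at least $1/2$,
$$\sum_{i\in J}\psi(\tau_i)\,u^\top A_iu\ge\frac12\sum_{i\in J}u^\top A_iu\ge\frac{m\mu}4.\tag{5}$$

Fix distinct times for which both events hold. The triangle inequality gives
$$\Big(\sum_{i\in J}e_i^\top B_ie_i\Big)^{1/2}\le\sqrt\beta\,\big(r+r+2\eta G\sqrt q\big)\le3r\sqrt\beta.\tag{6}$$
For the middle term, write the convex combination of $s$ and $s'$ as $\frac{s+s'}2+\frac{\tau_i-1}2(s'-s)$. Its contribution is at most $\eta\sqrt\beta\,(\|s\|+\|s'\|)$. This is at most $r\sqrt\beta$, because the last display of Section A.1 gives $\eta\|s_b\|\le r/2$ when $C_0$ is large enough. The last term is controlled by $q\le2m$ and $m\ge C_0\chi^2\rho$.

**Step 2: comparing with the true path.** Let $i_1,\dots,i_q$ be the chosen order, and let $\bar y_t$ be the point (4) for $i=i_t$. Define
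$$H_t=\int_0^1\nabla^2f_{i_t}(\alpha y_t)\,d\alpha.$$
Then $0\preceq H_t\preceq B_{i_t}$ and $\nabla f_{i_t}(y_t)=g_{i_t}+H_ty_t$. Summing the backward steps gives
$$y_t=\bar y_t+\eta\sum_{k\le t}H_ky_k.$$

By (4) and (6), $\|\bar y\|_H\le(a+3r)\sqrt\beta\le2a\sqrt\beta$. Lemma 4 gives $\|y-\bar y\|_H\le\varepsilon\|y\|_H$. Since $\varepsilon\le1/2$, it follows that
$$\|y\|_H\le4a\sqrt\beta,\qquad \|y-\bar y\|_H\le4\varepsilon a\sqrt\beta,\qquad \|y_t-\bar y_t\|\le4\eta\beta a\le r/2.\tag{7}$$

In particular, for all $0\le t\le q$,
$$\|y_t\|\le\|y_0\|+\eta qG+r/2\le3r+2\eta mG\le3\eta mG\le R/2.$$
This proves the second claim of the lemma. By (1), it also shows that $H_t\succeq A_{i_t}-\mu I/16$. Together with (5), this yields
$$\sum_t\psi(\tau_{i_t})\,u^\top H_tu\ge\frac{m\mu}4-\frac{q\mu}{16}\ge\frac{m\mu}8.\tag{8}$$

**Step 3: bounding the new error.** Let $z'=y_q-\eta s'$. Then
$$z'-z=y_q-\bar y_q=\eta\sum_tH_ty_t.$$
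Substitute $y_t=-a\psi(\tau_{i_t})u+e_{i_t}+(y_t-\bar y_t)$. Using (6)–(8) and Cauchy–Schwarz,
$$\langle u,z'-z\rangle\le\eta\Big(-\frac{am\mu}8+3\beta r+4\varepsilon\beta a\Big)\le-\frac{\eta am\mu}{16},$$
since each positive term in parentheses is at most $am\mu/32$.

If $\|z\|\le r/2$, then (7) gives $\|z'\|\le r$. Otherwise,
$$\|z'\|^2-\|z\|^2\le-\frac{r\eta am\mu}{16}+16\eta^2\beta^2a^2
=\eta\beta a^2\Big(16\eta\beta-\frac1{6144\chi^2}\Big)\le0.$$
In both cases $\|z'\|\le r$. ∎

### A.4 Proof of Lemma 3

Assume $\delta>0$, since otherwise there is nothing to prove. Let $v_t$ be the difference of the two trajectories before step $t$ of the block. Then $v_{t+1}=(I-\eta H_t)v_t$, where $H_t$ is the average Hessian of $f_{i_t}$ on the segment joining the two points.

We have $0\preceq H_t\preceq B_{i_t}$ and $\eta H_t\preceq I$. Hence $\|v_t\|$ is nonincreasing and
$$\delta'^2\le\delta^2-\eta\|v\|_H^2.$$

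Put $\theta=\min\{1,R/(2\delta)\}$. At least a fraction $\theta$ of each segment lies within $R$ of the origin, and the Hessian is positive semidefinite on the rest. Thus
$$\sum_tH_t\succeq\theta\sum_t\Big(A_{i_t}-\frac\mu{16}I\Big)\succeq\frac{3\theta m\mu}8I.$$

Since $v_1=v_t+\eta\sum_{k<t}H_kv_k$, Lemma 4 gives
$$\frac{3\theta m\mu}8\,\delta^2\le\sum_tv_1^\top H_tv_1\le(1+\varepsilon)^2\|v\|_H^2.$$
With $h=\eta m\mu/8$, we conclude that $\delta'^2\le(1-2\theta h)\delta^2$, and so $\delta'\le(1-\theta h)\delta$.

If $\theta=1$, then $\delta'\le e^{-h}\delta$. If $\theta<1$, then $2\delta'/R\le2\delta/R-h$. As $\delta'\le\delta$, either case gives the claim. ∎

## Appendix B: Proof of Theorem 3

Define $V(p,q)=(1+q)^2-p^2-1$, so that $V(0)=0$ and $V(x_0)=-1$. We show that every step keeps $V$ away from zero.

Let $x^+=x-\eta\nabla f^s(x)$ with $0\le\eta\le1/8$. Since $\nabla f^s(p,q)=(p+sq+s,\ sp+3q)$, direct expansion gives
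$$V(x^+)=(1-3\eta)V(x)-\eta(p^2+3q^2)+\eta^2\big[(sp+3q)^2-(1+sp+q)^2\big].$$
Using $(1+t)^2\ge\frac12-t^2$, the bracket is at most $4p^2+20q^2-\frac12$. Since $\eta\ge8\eta^2$,
$$V(x^+)\le(1-3\eta)V(x)-\eta^2\big(\tfrac12+4\|x\|^2\big).$$

This inequality tolerates a small perturbation. We have $\|x^+\|\le\|x\|+\eta$ and $\|\nabla V(x^+)\|\le2+2\|x^+\|$. For $\|e\|\le1/20$, adding $\eta^2e$ to $x^+$ therefore increases $V$ by at most
$$\eta^2\big(\tfrac18+\tfrac1{10}\|x\|\big)\le\eta^2\big(\tfrac14+4\|x\|^2\big).$$
Consequently,
$$V(x^++\eta^2e)\le(1-3\eta)V(x)-\eta^2/4.\tag{9}$$

**Part (a).** Put $T=nK$ and $P_t=\prod_{k=t+1}^T(1-3\eta_k)\in[0,1]$. Telescoping gives $\sum_{t=1}^T3\eta_tP_t=1-P_0$. Iterating (9) and applying Cauchy–Schwarz,
$$-V(x_T)\ge P_0+\frac14\sum_{t=1}^T\eta_t^2P_t\ge P_0+\frac{(1-P_0)^2}{36T}\ge\frac1{36T}.$$
Since $|V(x)|\le3\|x\|$ whenever $\|x\|\le1$, we obtain $\|x_T\|\ge1/(108T)$.

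**Part (b).** Let $Z_t$ be the sum of the added coefficients $\pm1/100$ over the first $t$ steps. Then $|Z_t|\le1/100$, and $Z_t=0$ at the end of every epoch. The shifted iterates $\tilde x_t=x_t+(0,\eta Z_t)$ satisfy
$$\tilde x_t=\tilde x_{t-1}-\eta\nabla f^s(\tilde x_{t-1})+\eta^2Z_{t-1}(s,3),\qquad s=(-1)^{i_t}.$$
Since $\sqrt{10}/100\le1/20$, inequality (9) applies. The argument of part (a) then bounds $\tilde x_T=x_T$.

Finally, $g_2=(1,1/100)$ and $g_4=(1,-1/100)$. These two vectors alone give (2) with $\gamma=1/(100n)$, so $\rho=O(n^2)$. Taking $A_i=B_i=\nabla^2f_i$ gives $\mu=1$, $\Lambda=3$ and $L=2+\sqrt2$. ∎

## Appendix C: Proofs for Random Data

### C.1 Proof of Corollary 1

Almost surely, $\nabla F(x^\circ)\to0$ and $\nabla^2F(x^\circ)\to\mathbb E\nabla^2f_1(x^\circ)$. Since the Hessians are Lipschitz, $F$ is eventually strongly convex, with a fixed constant, on a fixed ball around $x^\circ$. Hence $x^*$ exists for large $n$, and $x^*\to x^\circ$.

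The uniform law of large numbers on the sphere gives
$$\min_{\|u\|=1}\frac1n\sum_i|\langle u,\nabla f_i(x^\circ)\rangle|\ \longrightarrow\ \min_{\|u\|=1}\mathbb E|\langle u,\nabla f_1(x^\circ)\rangle|>0.$$
Also, $\|g_i-\nabla f_i(x^\circ)\|\le L\|x^*-x^\circ\|\to0$, uniformly in $i$. Thus (1) and (2) eventually hold with parameters that depend only on the distribution.

Let $M$ be the value of $m_0$ with $\ell$ replaced by $d$. Apply Theorem 1 with $m\in[M,2M)$. ∎

### C.2 Proof of Corollary 2

Take $A_i=B_i=\phi_i\phi_i^\top$ and $R=\infty$. Each estimate below fails with probability $O(1/n)$. Standard Gaussian norm and singular-value bounds give
$$\tfrac12I\preceq\tfrac1n\textstyle\sum_i\phi_i\phi_i^\top\preceq2I,\qquad \max_i\|\phi_i\|^2\le Cd'.$$
We may therefore take $\mu=1/2$, $\Lambda=2$ and $L=Cd'$.

Given the features, $h=x^*-x^\circ$ is a centered Gaussian vector with covariance at most $(2\sigma^2/n)I$. Each residual $\langle\phi_i,x^*\rangle-Y_i$ is a centered Gaussian with variance at most $\sigma^2$. Hence
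$$\|h\|\le C\sigma\sqrt{d'/n},\qquad \max_i\|g_i\|\le C\sigma\sqrt{d'\log n}.$$

It remains to bound $\gamma$. Since $g_i=(\langle\phi_i,h\rangle-\sigma\xi_i)\phi_i$, Cauchy–Schwarz gives, for every unit vector $u$,
$$\frac1n\sum_i|\langle u,g_i\rangle|\ge\frac\sigma n\sum_i|\xi_i|\,|\langle u,\phi_i\rangle|-2\|h\|.$$
Condition on $\xi$ and consider
$$\Phi=\sup_{\|u\|=1}\Big|\sum_i|\xi_i|\big(|\langle u,\phi_i\rangle|-\sqrt{2/\pi}\big)\Big|.$$
Symmetrization and contraction give $\mathbb E\Phi\le4\|\xi\|\sqrt d$. As a function of the features, $\Phi$ is $\|\xi\|$-Lipschitz. Gaussian concentration therefore gives $\Phi\le C\|\xi\|\sqrt{d'}$.

By Chebyshev's inequality, $\|\xi\|\le2\sqrt n$ and $\sum_i|\xi_i|\ge n/2$. The left side of (2) is thus at least
$$\sigma\Big(\frac1{\sqrt{2\pi}}-C\sqrt{d'/n}\Big)\ge\frac\sigma4.$$

With $\gamma=\sigma/4$, we have $\chi=4$, $\kappa\le Cd'$ and $\rho\le Cd'\log n$. Hence $m_0\le M:=Cd'\log^2n$, and the hypothesis on $n$ lets us choose $m\in[M,2M)$. Every $\eta\le\eta_1$ then satisfies (3) and gives $r\le\sigma$. For $\eta=\eta_1$, we also have $r\ge c\sigma/\log n$. Theorem 1 gives both claims. ∎
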